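# Sharp Dwell-Time Reserves for Receding-Horizon Controller Synthesis with Intermittent Communication and a Fast Relay Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when receding-horizon synthesis for a relay-explorer system remains feasible. A relay agent must service each of $Q$ explorers at least once every $n$ samples, and the guarantee of Xu et al. assumes that every optimization along the way has a solution. We assume instead that some relay trajectory services every explorer every $g$ samples, with a margin for disturbances, and ask how large $n$ must be. The relay has bounded inputs and must stay in a given region. For a relay that can move between any two of its states in one sample, we obtain sharp answers. The algorithm of Xu et al. remains feasible if $n>Q(g-1)$ and its horizon exceeds $2n$. At $n=Q(g-1)-1$, with $Q\ge2$ and $g\ge3$, every horizon fails on some instance. A new algorithm needs only $n\ge2g-1$, for any $Q$. No deterministic controller that sees the explorers' positions a bounded number of samples ahead always succeeds at $n=2g-2$. Even with full knowledge of the model, synthesis under the promise $n\ge(2-\varepsilon)g$ is PSPACE-hard for every fixed $\varepsilon\in(0,1)$. The lower bounds use planar, under-actuated explorers with oscillatory closed-loop dynamics.

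## I. Introduction

Agents that navigate by dead reckoning need occasional corrections of their state estimates. In the *relay-explorer* scheme [1]–[3], a mobile relay agent delivers these corrections. A Lyapunov analysis gives each explorer a *maximum dwell time*, which limits how long it may go without service.

Xu, Zegers, Wu, Phillips, Dixon and Topcu [1] encode the dwell times in *metric temporal logic* (MTL) and steer the relay by repeatedly solving a finite-horizon mixed-integer linear program (MILP). Their Theorem 4 gives correctness and approximate consensus if every one of these programs is feasible. This hypothesis depends on the algorithm's own earlier decisions. One would prefer to assume only that the task can be done with some room to spare.

Loss of feasibility is a familiar problem in predictive control [4]. For temporal logic specifications, for which MILP encodings are developed in [5], it has been treated with softened constraints [6], energy functions on finite automata [7] and terminal conditions [8]. Reactive synthesis has also been applied to relay-explorer systems [9]. To our knowledge, these works do not determine how much room in the deadlines is needed.

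We measure this room by the *reserve* $n/g$. Here $n$ is the permitted number of samples between services, and $g$ is a number that some relay trajectory achieves. We consider input bounds and invariance constraints, but not charging deadlines. For a relay that can move between any two of its states in one sample, the results are as follows.

(a) The algorithm of [1] needs a reserve of essentially $Q$. Its threshold is $n=Q(g-1)$, up to one sample, and a longer horizon does not lower it (Theorems 1 and 2).

(b) An algorithm that splices independently computed plans needs only $n\ge2g-1$ (Theorem 3). Its horizon is linear in $g$.

(c) The value $2g-1$ is optimal among deterministic controllers with bounded look-ahead (Theorem 4). No controller built from polynomially many MILPs of polynomial size achieves reserve $2-\varepsilon$, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$ (Theorem 5). This covers all efficiently computable terminal costs and terminal constraints that a MILP can express.

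The two positive results also hold, with adjusted bounds, for slower relays that can catch up with the explorers.

The closest hardness result is due to Ho and Ouaknine [10], who proved that meeting revisit deadlines exactly on a weighted graph is PSPACE-complete. Like them, we use periodic satisfiability, which goes back to Orlin [11]. Our targets move, and the hardness persists up to the optimal factor. A threshold of two also occurs in set cover reconfiguration, where Ito et al. [12] gave the approximation and Hirahara and Ohsaka [13] proved the matching PSPACE-hardness. We do not use those results. It is a standard observation that concatenating two schedules at most doubles their gaps. The additional step in Theorem 3 is to choose the transfer between plans so that the distance between them does not enter the bound.

## II. Problem Formulation

### A. Agent Dynamics

We use the model of [1] with the goal state at the origin. Vector norms are Euclidean and matrix norms are spectral. Explorer $i\in F\triangleq\{1,\dots,Q\}$ has state $x_i\in\mathbb R^m$ and obeys
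$$\dot x_i=Ax_i+Bu_i+d_i,\qquad y_i=Cx_i,\qquad \|d_i\|\le\bar d_i\le\bar d .$$
Its input is $u_i=-B^{\rm T}P\hat x_i$, where $k>0$ and $P\succ0$ satisfy
$$A^{\rm T}P+PA-2PBB^{\rm T}P+kI=0. \tag{1}$$
The estimate starts at $\hat x_i(0)=x_i(0)$. Between services it follows $\dot{\hat x}_i=A_c\hat x_i$, with $A_c\triangleq A-BB^{\rm T}P$. The *nominal position* is $p_i(t)\triangleq Ce^{A_ct}x_i(0)$.

A superscript $j$ denotes the value at time $jT_s$, where $T_s$ is the sampling period. The relay obeys
$$x_0^{j+1}=\bar A_0x_0^j+\bar B_0u_0^j,\qquad y_0^j=C_0x_0^j .$$
A relay trajectory is *admissible* if its inputs lie in a compact polytope $U$ and its states lie in a compact polytope $X$. The set $X$ includes the requirement that $y_0$ stay in a region $D$.

### B. Communication and Dwell Times

Explorer $i$ is *serviced* at index $j$ if $\|y_0^j-C\hat x_i^j\|\le\eta$. Its estimate is then reset to its state. As in the observer and the algorithm of [1], these are the only resets. Define
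$$\tau_i\triangleq\frac1{\|A\|}\ln\Big(1+\frac{V_T\|A\|}{\bar d_i}\Big),\qquad 
\Lambda\triangleq\frac{2\lambda_{\max}(P)\big(\bar d\|P\|+V_T\|PBB^{\rm T}P\|\big)}{k\,\lambda_{\min}(P)},$$
where $V_T>0$ is the tolerated estimation error. We use two results of [1].

- The error $e_i\triangleq\hat x_i-x_i$ satisfies $\|e_i\|\le V_T$ for $\tau_i$ time units after time zero and after each reset [1, Theorem 1].
- If explorer $i$ never waits longer than $\tau_i$ for a service, then $\limsup_{t\to\infty}\|x_i(t)\|\le\Lambda$ [1, Theorem 3].

Let $R$ be the communication radius and $R_f$ the radius of the goal region. As in [1, Theorem 4], we assume
$$V_T\|C\|\le R-\eta,\qquad \Lambda\|C\|<R_f. \tag{2}$$
The first inequality places every timely service within communication range. The second turns the bound $\Lambda$ into approximate consensus.

At time $t$, the *prediction* of the position at time $t'\ge t$ is $Ce^{A_c(t'-t)}\hat x_i(t)$. Put
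$$c_P\triangleq\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad \gamma\triangleq\frac{k}{2\lambda_{\max}(P)},\qquad 
\mu\triangleq c_P\|C\|\Big(V_T+\frac{\bar d+\|BB^{\rm T}P\|V_T}{\gamma}\Big).$$

**Lemma 1.** *If explorer $i$ has not waited longer than $\tau_i$ up to time $t$, then every prediction made for it at time $t$ is within $\mu$ of the corresponding nominal position.*

*Proof.* By (1), $A_c^{\rm T}P+PA_c=-kI$, so $\|e^{A_cs}\|\le c_Pe^{-\gamma s}$. Since $\dot x_i=A_cx_i-BB^{\rm T}Pe_i+d_i$,
$$e^{A_c(t'-t)}\hat x_i(t)-e^{A_ct'}x_i(0)=e^{A_c(t'-t)}e_i(t)+\int_0^te^{A_c(t'-s)}\big(d_i-BB^{\rm T}Pe_i\big)\,ds .$$
The claim follows from $\|e_i\|\le V_T$. ∎

In addition to (2), we assume $\mu<\eta$. An *instance* is a choice of all the data above that satisfies these conditions. A run is *undisturbed* if all $d_i$ vanish. In such a run the true, predicted and nominal positions coincide, whatever the relay does.

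### C. MTL Specification and Receding-Horizon Synthesis

Let $n_i\triangleq\lfloor\tau_i/T_s\rfloor$. An *$n$-window* is a set of $n$ consecutive positive indices. The specification
$$\phi\triangleq\Box(x_0\in X)\wedge\bigwedge_{i\in F}\Box\Diamond_{[1,n_i]}\big(\|y_0-C\hat x_i\|\le\eta\big)$$
requires a service of explorer $i$ in every $n_i$-window. In [1] the interval is written $[0,n_i]$, which permits $n_i+1$ samples between services. We use $[1,n_i]$ so that $\phi$ implies the dwell-time condition.

**Algorithm 1** (from [1]) has a horizon $N$. At a planning index $\ell$, it minimizes $\sum_{j=\ell}^{\ell+N-1}\|u_0^j\|$ over admissible plans that *weakly* satisfy $\phi$. This means that every $n_i$-window ending by $\ell+N-1$ contains either a past service of explorer $i$ or an index at which the plan is within $\eta$ of its prediction. The algorithm plans again at the next service, or after $N$ samples if none occurs. The *mission ends* at the first sample at which all explorers are in the goal region.

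Following [1], we call these programs MILPs, although the Euclidean norms must be made polyhedral for them to be literally linear.

### D. Problem Statement

A relay trajectory *meets* explorer $i$ at index $j$ if $\|y_0^j-p_i^j\|\le\eta-\mu$.

**Definition 1.** An instance is *$(g_1,\dots,g_Q)$-serviceable* if some infinite admissible trajectory from the relay's initial state meets each explorer $i$ in every $g_i$-window. Such a trajectory is a *reference*. We write *$g$-serviceable* when all $g_i$ equal $g$.

**Definition 2.** The relay has *lag* $\Delta\in\mathbb Z_{>0}$ if the following holds for every explorer $i$ and all indices $a,b$ with $b\ge a+\Delta$. Any state in $X$ with position within $\eta+\mu$ of $p_i^a$ can be steered admissibly, in $b-a$ steps, to any state in $X$ with position within $\eta+\mu$ of $p_i^b$. The relay is *agile* if any state in $X$ can be steered admissibly to any state in $X$ in one step.

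An agile relay has lag 1. Suppose instead that $\dot y_0=u_0$, that $U$ contains the ball of radius $v$, and that the nominal speeds are at most $w<v$. Straight-line motion then gives the lag $\lceil2(\eta+\mu)/((v-w)T_s)\rceil$, whatever the size of $D$.

**Problem 1.** Determine how large the $n_i$ must be, relative to the $g_i$, for a controller to satisfy $\phi$ until the mission ends on every serviceable instance. The controller is not given a reference.

## III. Feasibility Analysis

We first give a condition under which the feasibility hypothesis of [1, Theorem 4] holds.

**Theorem 1.** *Consider a $g$-serviceable instance, and let $n=\min_in_i$ and $N>2n$. Suppose that the relay is agile and $n>Q(g-1)$, or that it has lag $\Delta$ and $n\ge Q(2g+\Delta)$. Then every optimization in Algorithm 1 is feasible, for all disturbances with $\|d_i\|\le\bar d_i$.*

*Proof.* A reference $Y^\ast$ is feasible at index 0. Suppose that a feasible plan $Y$ was computed at index $\ell^\ast$. Its predictions equal the estimates until a reset occurs. Hence the next planning index $\ell>\ell^\ast$ is caused by a service and satisfies $\ell\le\ell^\ast+n$. The plan $Y$ extends through $\ell+n$. All dwell times are respected up to $\ell$, so Lemma 1 applies to both the old and the new predictions.

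Let $s_i$ be the first index in $[\ell,\ell+n]$ at which $Y$ is within $\eta$ of the old prediction of explorer $i$. Set $s_i=\ell+n$ if there is none. Some $s_i$ equals $\ell$. If $s_i>\ell$, then explorer $i$ is not reset at $\ell$, and its prediction is unchanged.

The set $\{s_1,\dots,s_Q,\ell+n\}$ has consecutive elements $t<t'$ with $t'-t\ge n/Q$. We construct a new plan that follows $Y$ until $t$, joins $Y^\ast$ at an index $b$ with
$$b+g-1\le t', \tag{3}$$
and follows $Y^\ast$ afterwards.

For an agile relay, $t'-t\ge g$, and we take $b=t+1$. In the other case, $t=s_{i_0}<\ell+n$ for some $i_0$, so the position of $Y$ at $t$ is within $\eta+\mu$ of $p_{i_0}^t$. The reference meets explorer $i_0$ at some $b\in[t+\Delta,t+\Delta+g-1]$. Definition 2 supplies the connecting trajectory, and (3) holds.

Now consider an $n_i$-window with last index $j$. If $j\ge b+g-1$, the new plan equals $Y^\ast$ on the last $g$ indices of the window. It meets explorer $i$ there, so by Lemma 1 it is within $\eta$ of the new prediction.

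Otherwise $j<t'\le\ell+n$. The past together with $Y$ then satisfies this window at some index $j'$. If $j'\le\ell$, that service has already taken place. If $j'>\ell$, then $s_i\le j'<t'$, and hence $s_i\le t$. The window starts no later than $\ell$, so it contains $s_i$, and the new plan retains the service at $s_i$.

The new plan is therefore feasible, and the theorem follows by induction. ∎

For the lower bounds, we need explorers that follow prescribed motions under the controller of [1]. We identify $\mathbb R^2$ with $\mathbb C$, write $\imath=\sqrt{-1}$ and take $T_s=1$. A *planar instance* has $\dot y_0=u_0$ with inputs held between samples, a rectangle $X=D$ containing the origin, and an input box large enough to make the relay agile.

**Lemma 2.** *Let $f_i(t)=\sum_{l=1}^rc_{il}e^{\imath\omega_lt}$, $i\in F$, satisfy $|f_i|\ge2$ at the integers. Fix a relay as above, $\eta\in(0,1]$ and positive integers $n,T$. There is a planar instance with single-input explorers, $m=2r$, $n_i=n$, $R=2\eta$ and $p_i(t)=e^{-\gamma t}f_i(t)$, with the following properties.*

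*(i) $|p_i-f_i|\le\eta/2$ on $[0,T]$, and the undisturbed mission does not end by index $T$.*

*(ii) If some sequence $\xi^1,\xi^2,\dots$ in $D$ agrees with each $f_i$ at an index of every $g$-window, then the instance is $g$-serviceable.*

*Both properties persist if the $p_i$ are perturbed uniformly by at most $\eta/4$.*

*Proof.* On $\mathbb C^r=\mathbb R^{2r}$, let $S=\operatorname{diag}(\imath\omega_l)$, which is skew-symmetric as a real matrix. Let $C$ sum the complex coordinates, let $x_i(0)=(c_{il})_l$, and let $B$ be a unit vector. Set
$$A=S+BB^{\rm T}-\gamma I,\qquad k=2\gamma .$$
Then $P=I$ solves (1) and $A_c=S-\gamma I$. Thus $(A,B)$ is stabilizable and $p_i=e^{-\gamma t}f_i$. Choose $\gamma\in(0,1]$ with $\gamma T\sup_{i,t}|f_i(t)|\le\eta/4$, and set $R_f=1$. This gives (i), with $\eta/4$ to spare.

Take $\bar d_i=\bar d$ and fix the ratio $V_T/\bar d$ so that $n<\tau_i<n+1$. Scaling $V_T$ and $\bar d$ by a common factor preserves $\tau_i$ and scales $\mu$ and $\Lambda$ by that factor. We can therefore ensure (2) and $\mu\le\eta/2$.

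Finally, $y_0^j=e^{-\gamma j}\xi^j$, $j\ge1$, is admissible and equals $p_i^j$ whenever $\xi^j=f_i(j)$. Since $\eta-\mu\ge\eta/2$, this proves (ii), also after the perturbation. ∎

The next theorem shows that the agile case of Theorem 1 is sharp up to one sample.

**Theorem 2.** *For all integers $Q\ge2$, $g\ge3$ and $H\ge1$, there is a $g$-serviceable planar instance with*
$$n_i=n=Q(g-1)-1,\qquad m=6Q(g-1),$$
*whose undisturbed run under Algorithm 1 reaches an infeasible optimization for every horizon $N\le H$.*

*Proof.* Let $h=g-1$, $\Pi=Qh$, $\eta=1/4$, $D=[0,4]\times[-1,1]$ and $y_0^0=2$. Define $\Pi$-periodic sequences by
$$\varphi_i(j)=\begin{cases}2,& j\equiv ih\ \text{ or }\ j\equiv ih+1\pmod\Pi,\\ 3,& h\mid j\ \text{ and }\ j\not\equiv ih\pmod\Pi,\\ 6,&\text{otherwise.}\end{cases}$$
Table I shows an example.

*Table I. One period for $Q=g=3$. The position 6 is out of the relay's reach.*

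| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\varphi_1$ | 6 | 2 | 2 | 3 | 6 | 3 |
| $\varphi_2$ | 6 | 3 | 6 | 2 | 2 | 3 |
| $\varphi_3$ | 2 | 3 | 6 | 3 | 6 | 2 |

Let $\vartheta(j)$ be the indicator of $\Pi\mid j$. Extend $\varphi_i$ and $\vartheta$ to real times by their discrete Fourier series. Choose a multiple $T$ of $\Pi$ with $T\ge16\pi(\Pi+H)$, and put
$$f_i=\varphi_i\quad(i<Q),\qquad f_Q(t)=\varphi_Q(t)+4\imath\,\vartheta(t)\sin\frac{\pi t}{2T}.$$
These functions use $3\Pi$ frequencies. Apply Lemma 2 with $T+H$ in place of $T$. Up to that index, a service of explorer $i$ requires $|y_0-f_i|\le3/8$, and $|y_0-f_i|\le1/8$ suffices for one.

Let $\xi^j=3$ when $h\mid j$, and $\xi^j=2$ otherwise. Modulo $\Pi$, this sequence agrees with $f_i$ at $ih+1$ and at all multiples of $h$ other than $ih$. These indices are at most $h+1=g$ apart, so the instance is $g$-serviceable.

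Up to index $\Pi+H$, the last term of $f_Q$ has modulus at most $1/8$ at the integers. During this time, a relay resting at 2 services explorer $i$ at all indices congruent to $ih$ or $ih+1$. These are at most $\Pi-1=n$ apart. Hence the zero input is feasible at every planning index $\ell\le\Pi$, and it is the unique minimizer. Algorithm 1 therefore rests at 2 through index $\Pi$.

Suppose that a trajectory rests at 2 through $\Pi$ and satisfies $\phi$ through $T$. We claim that at each index $j=lh\in[h,T]$, it services the explorer $i\equiv l\pmod Q$ and no other.

At such an index, $\operatorname{Re}f_i(j)=2$ and all the other functions equal 3. A service of explorer $i$ thus excludes all other services. This proves the claim for $j\le\Pi$. For $j>\Pi$, consider the $n$-window $[j-\Pi+2,j]$. In this window, explorer $i$ is within reach only at multiples of $h$. By induction, it was not serviced at the earlier ones. It must therefore be serviced at $j$, which proves the claim.

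At $j=T$, the claim requires a service of explorer $Q$. But $f_Q(T)=2+4\imath$ is out of reach, a contradiction.

The mission continues through $T+H$. Unless Algorithm 1 has failed earlier, it plans at some index in $[T,T+N]$. Its past then violates $\phi$, so that optimization is infeasible. ∎

**Remark 1.** The team size, the dwell times and the state dimension in Theorem 2 do not depend on $H$. No horizon chosen as a function of these quantities is sufficient. The cause is that minimizing effort lets the deadlines become staggered, after which the relay can never rejoin the reference.

## IV. Controller Synthesis with Reserve Two

We now compute each plan without regard to the relay's state or service history, and connect the plans afterwards. Let $g_{\min}$ and $g_{\max}$ be the smallest and largest $g_i$. Set
$$E\triangleq2g_{\min}+\Delta,\qquad M\ge E+g_{\max},\qquad W_q\triangleq[qM,(q+1)M+E],$$
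where $M$ is an integer. Given plans $Y_{q-1}$ on $W_{q-1}$ and $Y_q$ on $W_q$, a *transfer* consists of indices $a\le b$ in $[qM,qM+E]$ and an admissible trajectory from the state of $Y_{q-1}$ at $a$ to the state of $Y_q$ at $b$.

**Algorithm 2** (synthesis by splicing). At each index $qM$, $q=0,1,\dots$:

1. Compute an admissible plan $Y_q$ on $W_q$ of least effort that meets each explorer $i$ in every $g_i$-window contained in $W_q$. Its initial state is $x_0^0$ if $q=0$, and is free otherwise.
2. If $q=0$, follow $Y_0$.
3. If $q\ge1$, find a transfer with the smallest $b-a$. Follow $Y_{q-1}$ until $a$, the transfer until $b$, and then $Y_q$.

Step 1 is a program of the same kind as in Algorithm 1. Its horizon is $M+E+1$, which is at most $5g_{\max}+2\Delta+1$ for the smallest $M$. Step 3 requires at most $(E+1)^2$ linear feasibility problems.

**Theorem 3.** *Consider a $(g_1,\dots,g_Q)$-serviceable instance. Suppose that the relay has lag $\Delta$ and $n_i\ge2g_i+\Delta-1$ for all $i$, or that it is agile and $n_i\ge2g_i-1$ for all $i$. Then, for all disturbances with $\|d_i\|\le\bar d_i$, every step of Algorithm 2 is feasible, $\phi$ holds, $\|e_i\|\le V_T$, and the explorers reach approximate consensus. Moreover, if $u_\ast$ is the input of any reference and $\bar u=\max_{u\in U}\|u\|$, then for every $q\ge1$,*
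$$\frac1{qM}\sum_{j<qM}\|u_0^j\|\le\frac1{qM}\sum_{j<qM}\|u_\ast^j\|+\frac{2E\bar u}{M}. \tag{4}$$

*Proof.* The restriction of a reference to $W_q$ is feasible in Step 1. For Step 3, take an explorer with $g_i=g_{\min}$. The plan $Y_{q-1}$ meets it at some $a\in[qM,qM+g_i-1]$, and $Y_q$ meets it at some $b\in[a+\Delta,a+\Delta+g_i-1]$. Since $b\le qM+E$, Definition 2 gives a transfer.

Each plan is followed for at least $g_{\max}$ consecutive positive indices. While it is followed, meetings with explorer $i$ are at most $g_i$ apart. It remains to bound the gap across a shortest transfer $(a,b)$.

Let $\alpha\le a$ be the last meeting of $Y_{q-1}$ with explorer $i$ up to $a$. Let $\beta\ge b$ be the first meeting of $Y_q$ with it from $b$ on. Then
$$\alpha\ge a-g_i+1,\qquad\beta\le b+g_i-1. \tag{5}$$
For an agile relay, $b-a\le1$, so $\beta-\alpha\le2g_i-1$.

In general, suppose that $\beta-\alpha\ge2g_i+\Delta$. With (5), this gives
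$$a<\alpha+g_i\le\beta-g_i-\Delta<\beta-g_i<b .$$
Hence $[\alpha+1,\alpha+g_i]\subset W_{q-1}$, and $Y_{q-1}$ meets explorer $i$ at some $\alpha'$ in this window. Likewise, $Y_q$ meets it at some $\beta'\in[\beta-g_i,\beta-1]\subset W_q$. The choice of $\alpha$ and $\beta$ forces $\alpha'>a$ and $\beta'<b$. Also $\beta'-\alpha'\ge\Delta$. By Definition 2, there is a transfer from $\alpha'$ to $\beta'$, and it is shorter than $(a,b)$. This contradiction shows that $\beta-\alpha\le2g_i+\Delta-1$.

The relay thus meets explorer $i$ in every $n_i$-window. By Lemma 1 and induction over the meetings, each meeting is a service. So $\phi$ holds, and the two results quoted in Section II-B give the error bound and approximate consensus.

Finally, the effort of each plan is at most that of the reference on the same interval. Summing over $W_0,\dots,W_{q-1}$ gives at most $\sum_{j<qM}\|u_\ast^j\|+qE\bar u$. The transfers add at most $qE\bar u$, which proves (4). ∎

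## V. Lower Bounds for General Controllers

In this section we show that the factor two cannot be reduced. In the constructions, the explorers' nominal paths stay inside $D$, the relay may be arbitrarily faster than they are, and contacts between samples would not help.

### A. Encoding Binary Decisions

A *word* is a sequence $w$ with values in $\{-1,1\}$. A *pattern* of period $\Pi$ is a $\Pi$-periodic map $\sigma$ from a nonempty $\Pi$-periodic set of integers to $\{-1,1\}$. The word *matches* $\sigma$ at $j$ if $\sigma(j)$ is defined and equals $w_j$. An *interpolant* of $\sigma$ is a polynomial $I_\sigma$ in $e^{2\pi\imath t/\Pi}$ that equals $\sigma$ on its domain.

**Lemma 3.** *Fix finitely many patterns of period $\Pi$ with interpolants, and positive integers $n,T,K$. There are a number $c_0$ and a planar instance with $n_i=n$, with one group of explorers per pattern and a relay at least $K$ times as fast as their nominal motion, such that the following hold, also after any groups are deleted.*

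*(i) If some word matches every pattern in every $g$-window, then the instance is $g$-serviceable.*

*(ii) In an admissible undisturbed run, let $w_j=1$ if $\operatorname{Re}y_0^j\ge c_0$, and $w_j=-1$ otherwise. Suppose that $w$ does not match $\sigma$ at any index of $[a,b]$, where $1\le a\le b\le T$ are integers and $b-a\le2\Pi$. Then some explorer in the group of $\sigma$ is farther than $R$ from the relay at all real times in $[a,b]$.*

*If every domain consists of at most three residues and Lagrange interpolants are used, then we can take $m=8$, with $c_0$, $1/\eta$, the input bound and the group sizes polynomial in $\Pi$ and $K$.*

*Proof.* Let $\Psi_\sigma(t)=\prod_s(e^{2\pi\imath t/\Pi}-e^{2\pi\imath s/\Pi})$, where $s$ runs over the residues in the domain of $\sigma$. Choose integers $c_0$ and $W$ such that, for all $\sigma$ and $t$,
$$c_0\ge2+|I_\sigma|+2|\Psi_\sigma|,\qquad W\ge|\dot I_\sigma|+2|\dot\Psi_\sigma| .$$
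For an integer $G$ chosen below, the group of $\sigma$ consists of the $G^2$ functions
$$f_{\sigma,c}=c_0+I_\sigma+c\,\Psi_\sigma,\qquad c\in\{(l+\imath l')/G:\ 1\le l,l'\le G\}.$$
They satisfy $2\le|f_{\sigma,c}|\le2c_0$ and $|\dot f_{\sigma,c}|\le W$. At each index $j$ in the domain of $\sigma$, the whole group gathers at $c_0+\sigma(j)$.

Take $D=[-2c_0,2c_0]^2$, $y_0^0=c_0+1$, and the bound $K(W+4c_0)$ on each input coordinate. The relay is agile, and its speed is at most $v=2K(W+4c_0)$. The nominal speeds produced by Lemma 2 are at most $W+2c_0$. None of these constants depends on $G$. Once $G$ and $\eta$ are fixed, Lemma 2 gives the instance, and (i) follows with $\xi^j=c_0+w_j$.

For (ii), call it a *contact* when an explorer is within $R$ of the relay. A contact implies $|y_0-f_{\sigma,c}|<3\eta$. Let $r$ be the largest number of residues in a domain, and set
$$\delta=\frac1{4(v+W)},\qquad \psi=\Big(\frac{4\delta}{\Pi}\Big)^{r},\qquad\eta=\frac{\psi}{12G}.$$
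At an index of $[a,b]$ in the domain of $\sigma$, there is no match, so $|y_0-f_{\sigma,c}|\ge1$ for every $c$. Within time $\delta$ of this index, the distance remains at least $3/4$, and there is no contact.

The rest of $[a,b]$ consists of at most $2\Pi$ intervals of total length at most $2\Pi$. On these intervals $|\Psi_\sigma|\ge\psi$. Hence
$$\chi\triangleq(y_0-c_0-I_\sigma)/\Psi_\sigma$$
is Lipschitz on each of them, with constant $\lambda=(v+W)/\psi+6c_0W/\psi^2$. A contact with explorer $c$ implies $|\chi-c|\le1/(4G)$. Between contacts with different explorers of the group, $\chi$ must therefore move by at least $1/(2G)$. So at most $2\Pi(1+2\lambda G)$ explorers of the group are contacted. This is less than $G^2$ if $G>2\Pi(1+2\lambda)$, which proves (ii).

If $r\le3$, Lagrange interpolants have degree at most two and coefficients of size $O(\Pi^2)$. Only four frequencies occur, and all the constants above can be taken polynomial in $\Pi$ and $K$. ∎

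### B. Controllers with Bounded Look-Ahead

A controller has *look-ahead $N$* if its input at index $j$ is a deterministic function of the explorers' nominal, measured and predicted positions for indices up to $j+N$. It may also use $g$ and all instance data other than the explorers' initial states. Algorithms 1 and 2, with ties broken using this information, are of this kind.

**Theorem 4.** *For all $g\ge2$ and $N\ge1$, there are two $g$-serviceable planar instances with $n_i=2g-2$ such that every controller with look-ahead $N$ violates $\phi$, before the mission ends, in the undisturbed run of one of them.*

*Proof.* For each residue $a$ modulo $g$ and each $s=\pm1$, let $\sigma_{a,s}$ equal $s$ on $a+g\mathbb Z$ and $-s$ on $a+1+g\mathbb Z$. Choose a multiple $t_\ast>g+N$ of $g$, and put $\Pi=T=t_\ast+2g$. Let $\sigma^\pm$ equal $\sigma_{0,1}$, except that it takes the value $\pm1$ at both $t_\ast$ and $t_\ast+1$ modulo $\Pi$.

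Choose interpolants that vanish at all integers outside the domains, and apply Lemma 3 to all these patterns. Instance $+$ omits the group of $\sigma^-$, and instance $-$ omits that of $\sigma^+$. The constant word $\pm1$ shows that instance $\pm$ is $g$-serviceable. The sampled positions of the two instances agree before $t_\ast$, so the controller produces the same $w_g$ in both.

Suppose that $\phi$ holds through $T$ in instance $\pm$. If $w_a\ne w_{a+1}$ for some $g\le a\le t_\ast$, then $w$ matches $\sigma_{a,-w_a}$ at neither $a$ nor $a+1$. It then has no match in the $(2g-2)$-window $[a+2-g,a+g-1]$, which is impossible by Lemma 3(ii). Thus $w$ is constant on $[g,t_\ast+1]$.

The same argument applied to $\sigma^\pm$ at $a=t_\ast$ shows that this constant is $\pm1$. The two instances therefore require opposite values of $w_g$. ∎

### C. Controllers with Full Knowledge of the Model

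A controller could use the explorers' full states to summarize the distant future, for example in a terminal constraint. The next theorem shows that doing so is computationally hard.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and a language $\mathcal L\in\mathrm{PSPACE}$. From a string $x$, one can compute in polynomial time a $g$-serviceable planar instance with rational data, $m=8$ and $n_i=n\ge(2-\varepsilon)g$, together with integers $j_\ast$ and $c_0$. The numbers $Q$, $n$ and $j_\ast$ are polynomial in $|x|$. Every admissible undisturbed run that satisfies $\phi$ until the mission ends has*
$$\operatorname{Re}y_0^{j_\ast}\ge c_0\iff x\in\mathcal L .$$

*Proof.* Take a polynomial-space machine for $\mathcal L$ that halts on $x$ within $2^s-1$ steps and then stays in its final configuration. Here $s$ is polynomial in $|x|$. Consider bit strings that consist of a guess bit, an $s$-bit counter, a machine configuration and a flag. Define a map $\Phi$ on these strings as follows.

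- The guess is kept, and the counter is incremented modulo $2^s$.
- If the new counter is zero, the initial configuration for $x$ is loaded. Otherwise the machine advances one step, with an arbitrary rule on invalid configurations.
- The new flag is false exactly when the old counter is $2^s-1$ and the guess differs from the verdict of the old configuration.

The correct guess, with counter zero, the initial configuration and a true flag, lies on a periodic orbit whose flag is always true. Conversely, suppose that the flag is true in the first $2^{s+1}$ iterates of an arbitrary string. The initial configuration is loaded within $2^s$ steps, and the guess is checked $2^s$ steps later. So the guess is correct.

Compute $\Phi$ by a circuit of $L$ NAND gates, with $L$ polynomial in $|x|$ and every output bit produced by a gate. Lay out successive evaluations as successive blocks of $L$ letters of a word, with 1 meaning true and with blocks starting at indices congruent to 1 modulo $L$. Each gate reads from its own block or the preceding one. The relation $c=\mathrm{NAND}(a,b)$ is expressed by the clauses
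$$a\vee c,\qquad b\vee c,\qquad\neg a\vee\neg b\vee\neg c .$$
Add a unit clause for the flag of every block. The resulting family of clauses is invariant under shifts by $L$. Each clause involves at most three indices, all in two consecutive blocks.

Set
$$\Pi=L\lceil6/\varepsilon\rceil,\qquad g=\Pi+2L,\qquad n=2\Pi-2L,\qquad T=2\Pi+2^{s+1}L .$$
Then $n/g=2-6L/(\Pi+2L)\ge2-\varepsilon$. A clause and its shifts by multiples of $\Pi$ define a pattern, which assigns to each index the value that satisfies its literal. There are at most $4\Pi$ such patterns. Apply Lemma 3 with Lagrange interpolants and any fixed $K$.

The periodic orbit gives a word that satisfies all clauses. This word matches each pattern at least once in every shifted clause, hence in every $g$-window. So the instance is $g$-serviceable.

Now let $w$ be the word of a run that satisfies $\phi$ through $T$. Suppose that $w$ violates a clause whose two blocks occupy $[a,a+2L-1]$. Then it has no match with the corresponding pattern in
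$$[a+2L-\Pi,\ a+\Pi-1],$$
which contains exactly $n$ indices. By Lemma 3(ii), this interval cannot lie in $[1,T]$.

Call the block that starts at $\Pi+1$ block 0. We have shown that all clauses of blocks $1,\dots,2^{s+1}$ hold. Their outputs are successive iterates under $\Phi$ of the output of block 0, and their flags are true. Hence the guess in block 0 is correct. Let $j_\ast\le\Pi+L$ be its index.

It remains to make the data rational. The numbers $\gamma$, $V_T$ and $\bar d$ in Lemma 2 can be chosen with polynomially many bits, because $\log T$ and $n$ are polynomial. Round the frequencies and the initial states. The matrix $S$ remains skew-symmetric, so $P=I$ still solves (1). Since $te^{-\gamma t}\le1/\gamma$, polynomially many bits keep the change in each $p_i(t)$ below $\eta/4$ for all $t\ge0$. Properties (i) and (ii) of Lemma 2, and with them those of Lemma 3, are preserved. ∎

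**Remark 2.** Suppose that a controller satisfies $\phi$ on all $g$-serviceable planar instances with $n\ge(2-\varepsilon)g$. Suppose also that, in undisturbed runs, its input at index $j$ can be computed in time polynomial in $j$ and the instance size, with calls to a MILP solver at unit cost. Rational MILPs can be solved in polynomial time with an NP oracle. Running the controller for $j_\ast$ steps therefore decides $\mathcal L$, and $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

## VI. Conclusion

We have determined how much dwell-time reserve replaces the feasibility hypothesis of [1], for an agile relay with input and invariance constraints and a margin for disturbances. The original algorithm needs a reserve essentially equal to the number of explorers. Splicing reduces it to two, which is optimal for bounded look-ahead and, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, for synthesis by polynomial-size MILPs. The lower bounds rely on oscillatory explorers, which the general linear model of [1] allows. We have not determined the optimal reserve for the double-integrator explorers of its case study, or in the presence of charging deadlines.
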